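# When Does Berkson Measurement Error Destroy Constant Variance?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Berkson error in the predictor is generally expected to make a nonlinear regression heteroscedastic. Suppose that the mean function is polynomially bounded, and that the error has all moments and is supersmooth of order greater than one, with characteristic function $\phi$. It is shown that a nonlinear model with constant variance exists if and only if $\phi(2u)=\phi(u)^2$ for some $u>0$. The criterion can fail at every order up to and including one. When $\phi$ is also known and free of zeros, a companion criterion decides whether two conditional moments identify every nonlinear curve together with the unknown error variance. For normal error and a bounded nonconstant curve with $s\ge2$ bounded derivatives, that variance can be estimated without repeated design points, with mean square error of order $(\log\log n/\log n)^{2s}$. This rate is minimax when the response errors need not be identically distributed.

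**Key Words:** errors in variables, heteroscedasticity, identifiability, minimax rate

## 1. Introduction

In a controlled experiment, the value of the predictor that is delivered may differ from the value that was set. Let $X_1,\ldots,X_n$ be fixed settings in $[0,1]$. The model of Berkson (1950) is

$$Y_i=m(t_i)+\epsilon_i,\qquad X_i=t_i+\sigma_v v_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where the $t_i$ are not observed and all the errors are independent. The $v_i$ are copies of a variable $v$ with mean 0, variance 1 and characteristic function $\phi$. The $\epsilon_i$ have mean 0 and common variance $\sigma_\epsilon^2$. Throughout, $m$ is a real measurable function on $\mathbb R$ with $|m|$ bounded by a polynomial. Functions that agree almost everywhere are not distinguished, and "linear" allows an intercept. The response at the setting $x$ has mean and variance

$$g(x)=E\,m(x-\sigma_v v),\qquad V(x)=\mathrm{Var}\,m(x-\sigma_v v)+\sigma_\epsilon^2. \tag{1.2}$$

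For a straight line, $V$ is constant. Perera and Schucany (n.d.), following Box (1961), compute that a quadratic produces both a bias and a nonconstant variance, and they assert that all nonlinear models behave in this way. Their approximation $V\approx\sigma_v^2(m')^2+\sigma_\epsilon^2$ supports the assertion, but does not decide it for any fixed $\sigma_v$. We ask for which error distributions it is true that every nonlinear $m$ makes $V$ nonconstant. The answer bears on a problem that they leave open, the nonparametric estimation of $\sigma_v^2$ when no design point is repeated.

Heteroscedasticity has long been used for this purpose in parametric models. Rudemo, Ruppert and Streibig (1989) noticed that nonlinearity can identify a Berkson model, and Huwang and Huang (2000) proved identification for polynomials. Wang (2004) estimates general parametric models from the first two conditional moments, taking identification as an assumption. In the nonparametric case, Delaigle, Hall and Qiu (2006), Meister (2010), and Proksch, Bissantz and Holzmann (2020) take the error distribution as known, while Schennach (2013) uses an instrument. For classical measurement error, Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) obtain identification without side information from the full joint distribution. Our results use only $g$ and $V$ on an interval, with no parametric form for $m$. Their formulation through the spectrum of $m$ has a precedent in the work of Bondesson (1975) on minimum variance estimation in location families.

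Section 2 shows by example that the assertion can fail. Section 3 gives a necessary and sufficient condition for it to hold when the error is supersmooth of order greater than one, and shows that the tail hypothesis is sharp. Section 4 treats identification of $\sigma_v$ and, for normal error, its optimal rate of estimation. The proofs are in the Appendix.

## 2. Berkson Models with Constant Variance

Take $m(t)=\cos\omega t$ and put $u=\sigma_v\omega$. Then $g(x)=\mathrm{Re}\{\phi(u)e^{-i\omega x}\}$ and

$$V(x)=\sigma_\epsilon^2+\tfrac12\{1-|\phi(u)|^2\}+\tfrac12\mathrm{Re}\big[\{\phi(2u)-\phi(u)^2\}e^{-2i\omega x}\big]. \tag{2.1}$$

Thus a sinusoid has constant variance exactly when

$$\phi(2u)=\phi(u)^2. \tag{2.2}$$

For Laplace error, $\phi(u)=(1+u^2/2)^{-1}$ and $u=2$ is a root. The curve $m(t)=\cos(2t/\sigma_v)$ then has $g=m/3$ and constant $V$. An ordinary kernel estimator converges to one third of the true curve, and the residual variance gives no warning.

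A positive root exists whenever $\phi$ is positive and $\log\phi(u)=o(u)$ as $u\to\infty$. Indeed, $\phi(2u)-\phi(u)^2=-u^2+o(u^2)$ near zero. Without a root this difference would stay negative, giving $\phi(1)<1$ and $\phi(2^j)\le\phi(1)^{2^j}$, a contradiction.

Roots also occur for very smooth errors. Before standardization, the contaminated normal $0.9N(0,1)+0.1N(0,100)$ has $\phi(0.4)>0.83$ and $\phi(0.2)^2<0.81$, so it has a root. The normal distribution has none.

The absence of a root rules out sinusoids. Since $V$ is quadratic in $m$, it does not obviously prevent the contributions of many frequencies from cancelling one another.

## 3. Heteroscedasticity in Nonlinear Models

Adapting the terminology of Fan and Truong (1993), call $v$ *supersmooth of order* $\beta$ if all its moments are finite and $\log|\phi(\xi)|\sim-\kappa|\xi|^\beta$ as $|\xi|\to\infty$, for some $\kappa>0$.

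Less regular tails can be allowed. Say that an infinitely differentiable function $q$ satisfies $S(\beta,a,b)$ if it is nonzero for large $|\xi|$ and, for every $j\ge0$,

$$q^{(j)}(\xi)=O\big(e^{-a|\xi|^\beta}\big),\qquad (1/q)^{(j)}(\xi)=O\big(e^{b|\xi|^\beta}\big),\qquad |\xi|\to\infty.$$

Call $q$ *admissible* if this holds for some $\beta>1$ and $0<a\le b<2^{\beta-1}a$.

The *spectrum* of $m$ is the support of its Fourier transform in the sense of distributions. If the spectrum is bounded, $m$ is *band-limited*, and the largest point of the spectrum is its *highest frequency*.

<u>Theorem 1.</u>

Let $\sigma_v>0$ and let $\phi$ be admissible. This includes every error that is supersmooth of order $\beta>1$.

(a) If $V$ coincides with a polynomial on an interval, then $m$ is band-limited. Moreover, either $m$ is a polynomial, or its highest frequency $\omega$ is positive and $u=\sigma_v\omega$ solves (2.2).

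(b) There is a nonlinear $m$ for which $V$ is constant on an interval if and only if (2.2) has a positive root.

Hence it suffices to check sinusoids, although no smoothness is assumed of $m$. The assertion about the variance is true for normal error, and false for the contaminated normal of Section 2. The proof also shows that a polynomial $m$ of degree $d\ge1$ gives $V$ of degree exactly $2d-2$. When (2.2) has no positive root, a quadratic variance function can therefore arise only from a quadratic curve.

Informally, with $\sigma_v=1$, the reason for the theorem is as follows. If $V$ is constant, then $g^2$ is a smoothed version of $m^2$ up to a constant, so its content at frequency $2\xi$ is at most about $|\phi(2\xi)|$. The content of $m$ at frequency $\xi$ should then be at most about $|\phi(2\xi)|^{1/2}/|\phi(\xi)|$. Admissibility makes this ratio decay faster than any exponential. The next theorem shows that the resulting threshold is the true one.

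<u>Theorem 2.</u>

Let $\sigma_v>0$. For every $\beta>0$ there are an error distribution with all moments finite and a number $\kappa>0$ such that

(i) $\phi$ satisfies $S(\beta,a,b)$ whenever $a<\kappa$ and $b>\max(1,2^{\beta-1})\kappa$;

(ii) equation (2.2) has no positive root;

(iii) $V$ is constant on $\mathbb R$ for some nonconstant, periodic, infinitely differentiable $m$.

For $\beta\le1$ this error is supersmooth of order $\beta$, so the restriction $\beta>1$ cannot be removed from Theorem 1. For $\beta>1$, the constant $2^{\beta-1}$ in the definition of admissibility cannot be increased.

## 4. Identification and Asymptotic Optimality

Now suppose that $\phi$ is known but that $m$, $\sigma_v$ and $\sigma_\epsilon$ are not. Call the triple $(m,\sigma_v,\sigma_\epsilon)$ *identified* if no other triple, including those without measurement error, gives the same $g$ and $V$ on $[0,1]$. A straight line with $\sigma_v>0$ is never identified, since a decrease in $\sigma_v$ can be absorbed by $\sigma_\epsilon$.

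<u>Theorem 3.</u>

Let $v$ be supersmooth of order $\beta>1$, let $\phi$ have no real zeros, and put $\rho(u)=\phi(2u)/\phi(u)^2$. Consider triples with $\sigma_v>0$.

(a) The triple is identified if $m$ is not band-limited, or if $m$ is a polynomial of degree at least two.

(b) All triples with nonlinear $m$ are identified if and only if $\rho$ is one-to-one on $[0,\infty)$.

For normal error, $\rho(u)=e^{-u^2}$, which is one-to-one. For further examples, let the error be the standardized form of $Z+\lambda W$, where $Z$ is standard normal, $W$ is independent of $Z$, and $\lambda>0$. Standardization does not affect the criterion.

- If $W$ is standard exponential, the argument of $\rho$ is $\arctan 2\lambda u-2\arctan\lambda u$. This is strictly decreasing, so the criterion always holds.
- If $W$ has characteristic function $(1+u^2)^{-1}$, put $z=\lambda^2u^2$. Then $d\log\rho/dz=-\lambda^{-2}+(4z-2)/\{(1+z)(1+4z)\}$. Maximizing the last term shows that the criterion holds exactly when $\lambda^2\le(9+6\sqrt2)/4$.

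We turn to estimation, with $v$ normal. Fix an integer $s\ge2$ and positive constants $L$, $L_0$, $B$ and $\tau_-<\tau_+$. Let $\Theta$ be the class of models (1.1) with $m\in C^s(\mathbb R)$ and

$$\max_{0\le j\le s}\sup_{\mathbb R}|m^{(j)}|\le L,\quad \max_{[0,1]}m-\min_{[0,1]}m\ge L_0,\quad \tau_-\le\sigma_v^2\le\tau_+,\quad E\epsilon_i^4\le B. \tag{4.1}$$

As in Perera and Schucany, the $\epsilon_i$ share a mean and a variance but need not share a distribution.

For a triple $\theta$ arising in $\Theta$, define

$$M_1(x;\theta)=\int_0^x g,\qquad M_2(x;\theta)=\int_0^x(g^2+V),\qquad \hat M_k(x)=\frac1n\sum_{X_i\le x}Y_i^k.$$

Let $\hat\theta=(\hat m,\hat\sigma_v,\hat\sigma_\epsilon)$ minimize

$$\Delta(\theta)=\max_{k=1,2}\ \sup_{0\le x\le1}|\hat M_k(x)-M_k(x;\theta)|$$

to within $1/n$. For measurability, take the first such triple in a fixed sequence whose pairs $(M_1,M_2)$ are uniformly dense among all such pairs. This is a nonparametric analogue of the minimum distance method of Wang (2004).

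<u>Theorem 4.</u>

Let $v$ be normal and put $N=\log n/\log\log n$.

(a) For the design $X_i=i/n$,

$$\sup_\Theta E(\hat\sigma_v^2-\sigma_v^2)^2=O(N^{-2s}),\qquad \sup_\Theta E\int_0^1(\hat m-m)^2=O(N^{-s}).$$

(b) Suppose that $L_0\le L/5$ and $B\ge9L^4$. There is $c>0$ such that, for all large $n$, all fixed designs in $[0,1]$ with or without repeats, and all estimators, these two maximal risks are at least $cN^{-2s}$ and $cN^{-s}$. The second bound holds even if $\sigma_v$ is known.

Over this class, repeats are not needed and cannot improve either rate. The rate for $\sigma_v^2$ is the square of the rate for $m$. Logarithmic rates for $m$ are familiar when the normal error distribution is known, and Meister (2010) used analytic continuation to handle a bounded design in that case. Theorem 4 adds the rate for $\sigma_v^2$, and shows that ignorance of $\sigma_v$ does not change the rate for $m$.

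The squaring occurs because an oscillation of $m$ that is too rapid to be seen in the mean still contributes its squared amplitude to the variance. Wang, Brown, Cai and Levine (2008) analyze a similar effect in variance estimation without measurement error.

## 5. Conclusions

For polynomially bounded curves and errors that are supersmooth of order greater than one, equation (2.2) decides whether nonlinearity must produce heteroscedasticity. When $\phi$ also has no zeros, the ratio $\phi(2u)/\phi(u)^2$ decides whether the mean and variance identify every nonlinear model. For normal error and the class (4.1), an equally spaced design suffices to estimate $\sigma_v^2$ consistently.

Some questions remain. Logistic and Student errors are outside Theorem 1, and Theorem 2 shows that the exponential rate of decay of $\phi$ cannot alone settle such cases. The lower bounds in Theorem 4 use response errors whose shape varies with the design point, and faster rates may be possible for identically distributed errors. The constants in the upper bounds come from a compactness argument and are not explicit.

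## 6. Appendix

The letter $C$ denotes a constant that may change from line to line.

### 6.1 Proof of Theorem 1

We first check that a supersmooth $\phi$ satisfies $S(\beta,a,b)$ whenever $a<\kappa<b$. Each derivative of $\phi$ is bounded, because all moments are finite. On an interval $I$ of unit length, the Landau–Kolmogorov inequality states that

$$\sup_I|\phi^{(j)}|\le C_l\,\big(\sup_I|\phi|\big)^{1-j/l}\big(\sup_I|\phi|+\sup_I|\phi^{(l)}|\big)^{j/l},\qquad j<l.$$

Taking $l$ large gives the bound on $\phi^{(j)}$ for every $a<\kappa$. Each term of $(1/\phi)^{(j)}$ is a product of $i\le j$ derivatives of $\phi$ divided by $\phi^{i+1}$, which gives the other bound. In particular, $\phi$ is admissible if $\beta>1$.

For a Schwartz function $q$, write $q(\xi)=\int e^{i\xi t}\check q(t)\,dt$ and define

$$q(D)f(x)=\int f(x+t)\check q(t)\,dt.$$

Then $q(D)e^{i\xi x}=q(\xi)e^{i\xi x}$ and $q_1(D)q_2(D)=(q_1q_2)(D)$. The following lemma does not require $q$ to be a characteristic function.

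<u>Lemma.</u> Let $q$ be admissible, $f$ real, measurable and polynomially bounded, and $p$ a polynomial. Suppose that

$$q(D)(f^2)-\{q(D)f\}^2=p \tag{6.1}$$

on an interval. Then $f$ is band-limited, and either $f$ is a polynomial or its highest frequency $\omega$ is positive and satisfies $q(2\omega)=q(\omega)^2$.

*Proof.* Put $\|f\|_r=\operatorname{ess\,sup}|f(x)|/(1+|x|)^r$. Fix an integer $r\ge0$ with $\|f\|_r<\infty$ and $\deg p\le2r$. Let $J=2r+2$, and for a Schwartz function $\psi$ put $[\psi]=\sum_{j\le J}\int|\psi^{(j)}|$. Since $|\check\psi(t)|\le C[\psi](1+|t|)^{-J}$,

$$\|\psi(D)F\|_l\le C[\psi]\,\|F\|_l,\qquad l=r,\ 2r. \tag{6.2}$$

For entire $F$ write $F_y(x)=F(x-iy)$, and put $e_y(\xi)=e^{y\xi}$. If $\psi$ is admissible or belongs to $C_c^\infty$, then $z\mapsto e^{iz\xi}\psi(\xi)$ is an entire function with values in the Schwartz space. Hence, for polynomially bounded $F$, the function $\psi(D)F$ is entire and

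$$\{\psi(D)F\}_y=(e_y\psi)(D)F.$$

In particular, (6.1) holds throughout the complex plane.

Fix an even, nonnegative $\chi\in C^\infty$ supported in $[-1,1]$ whose integer translates $\chi_k(\xi)=\chi(\xi-k)$ sum to one.

*Step 1: an estimate for all complex solutions.* In this step $(f,p)$ is any complex-valued solution of (6.1) with $\|f\|_r<\infty$ and $\deg p\le2r$. Constants do not depend on the solution. Put $A=\|f\|_r+\|p\|_{2r}^{1/2}$ and $G=q(D)f$.

Since $p$ lies in a fixed finite-dimensional space of polynomials, $\|p_y\|_{2r}\le C(1+|y|)^{2r}\|p\|_{2r}$. Choose $a'<a$ with $b<2^{\beta-1}a'$. From $G_y^2=(e_yq)(D)(f^2)-p_y$ and (6.2),

$$\|G_y\|_r^2=\|G_y^2\|_{2r}\le CA^2(1+|y|)^J\exp\Big\{\sup_\xi\,(y\xi-a'|\xi|^\beta)\Big\}.$$

For a large positive integer $k$, take $y=a'\beta(2k)^{\beta-1}$. The supremum is then attained at $\xi=2k$, so

$$\|G_y\|_r\le CA(1+y)^{J/2}\exp(ky-2^{\beta-1}a'k^\beta).$$

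On the other hand, $\chi_k(D)f=(\chi_ke_{-y}/q)(D)G_y$, and

$$[\chi_ke_{-y}/q]\le C(1+y)^J\exp\{-(k-1)y+b(k+1)^\beta\}.$$

Multiply these bounds and note that $y=O(k^{\beta-1})$. For some $\delta>0$,

$$\|\chi_k(D)f\|_r\le CAe^{-\delta|k|^\beta}. \tag{6.3}$$

Large negative $k$ are treated in the same way with $y<0$. The finitely many remaining $k$ are covered by (6.2).

Apply the multiplier $e_y(\chi_{k-1}+\chi_k+\chi_{k+1})$ to $\chi_k(D)f$. For every real $y$, (6.2) and (6.3) give

$$\|\{\chi_k(D)f\}_y\|_r\le CA(1+|y|)^J\exp\{(|k|+2)|y|-\delta|k|^\beta\}.$$

Because $\beta>1$, the series $\sum_k\chi_k(D)f$ converges locally uniformly in the plane. It also converges to $f$ in the sense of distributions. Therefore $f$ is entire and

$$\|f_y\|_r+\|p_y\|_{2r}^{1/2}\le e^\Lambda\big(\|f\|_r+\|p\|_{2r}^{1/2}\big),\qquad |y|\le1, \tag{6.4}$$

where $\Lambda>0$ does not depend on the solution.

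*Step 2: the spectrum is bounded.* By (6.4), the function $z\mapsto\int f(z+t)\check q(t)\,dt$ is analytic for $|\mathrm{Im}\,z|<1$ and continuous up to the boundary. Hence $q(D)f_y=\{q(D)f\}_y$ for $|y|\le1$, and likewise for $f^2$. Thus $(f_y,p_y)$ is another solution of (6.1), and (6.4) can be iterated. This gives $\|f_y\|_r\le Ae^{\Lambda(|y|+1)}$ for all $y$.

The same continuation argument now shows that, for all $y$ and all $\psi\in C_c^\infty$,

$$\psi(D)f_y=(e_y\psi)(D)f,\qquad \psi(D)f=(e_{-y}\psi)(D)f_y. \tag{6.5}$$

If $\psi$ is supported in $(\Lambda,\infty)$, letting $y\to\infty$ in the second identity gives $\psi(D)f=0$. Letting $y\to-\infty$ does the same for $(-\infty,-\Lambda)$. So $f$ is band-limited.

*Step 3: the highest frequency.* Return to the given real $f$, whose spectrum is symmetric. If the spectrum is contained in $\{0\}$, then $f$ is a polynomial. Otherwise its largest point $\omega$ is positive. For each $\lambda<\omega$, some $\psi\in C_c^\infty$ supported in $(\lambda,\infty)$ has $\psi(D)f\ne0$. By (6.2) and (6.5),

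$$e^{-\lambda y}\|f_y\|_r\to\infty\quad\text{as }y\to\infty,\qquad\text{for every }\lambda<\omega. \tag{6.6}$$

Choose $x_y$ with $|f_y(x_y)|\ge\frac12\|f_y\|_r(1+|x_y|)^r$, and set

$$u^y(x)=f_y(x_y+x)/f_y(x_y).$$

Then $u^y(0)=1$ and $\|u^y\|_r\le2$. Also, $u^y$ solves (6.1) with a polynomial whose norm is at most $4\|p_y\|_{2r}/\|f_y\|_r^2$. This tends to zero by (6.6). By (6.4) and Montel's theorem, $u^y$ converges locally uniformly on $\mathbb R$ along some sequence $y\to\infty$. The limit $u$ has $u(0)=1$ and, by dominated convergence,

$$q(D)(u^2)=\{q(D)u\}^2. \tag{6.7}$$

Let $\psi\in C_c^\infty$. If $\psi$ is supported in $(\omega,\infty)$, then $\psi(D)u^y=0$. If it is supported in $(-\infty,\lambda)$ with $\lambda<\omega$, then (6.5) and (6.6) give

$$\|\psi(D)u^y\|_r\le Ce^{\lambda y}/\|f_y\|_r\to0.$$

The spectrum of $u$ is therefore $\{\omega\}$, so $u(x)=Q(x)e^{i\omega x}$ for a nonzero polynomial $Q$. Comparing the coefficients of $x^{2\deg Q}e^{2i\omega x}$ in (6.7) gives $q(2\omega)=q(\omega)^2$. ∎

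We also need the polynomial case. Suppose that $q(0)=1$, $q'(0)=0$ and $q''(0)\ne0$, and put $\mu_j=\int t^j\check q(t)\,dt$. For a polynomial $f$ of degree $d\ge1$, Taylor's formula gives

$$q(D)(f^2)-\{q(D)f\}^2=\sum_{j,l\ge1}\frac{\mu_{j+l}-\mu_j\mu_l}{j!\,l!}f^{(j)}f^{(l)}. \tag{6.8}$$

The term with $j=l=1$ is $-q''(0)(f')^2$, and the others have lower degree. So (6.8) has degree exactly $2d-2$.

To prove the theorem, take $q(\xi)=\phi(-\sigma_v\xi)$ and $f=m$. The left side of (6.1) is $V-\sigma_\epsilon^2$, so the Lemma gives (a). If $V$ is constant on an interval and (2.2) has no positive root, then $m$ is a polynomial, and (6.8) shows that it is linear. If there is a positive root, (2.1) supplies a nonlinear example. This proves (b). ∎

### 6.2 Proof of Theorem 2

*Step 1: values at the integers.* Put $w_k=e^{-|k|^\beta}$ and $m(t)=\sum_{k\text{ odd}}w_ke^{ikt}$. This function is real, smooth, periodic and nonconstant. For $\lambda>0$ and $0<\delta\le1$, define $c_0=\delta$ and

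$$c_k=\delta w_k^\lambda\quad(k\text{ odd}),\qquad c_k=\delta^2\,\frac{\sum_{j\text{ odd}}(w_jw_{k-j})^{1+\lambda}}{\sum_{j\text{ odd}}w_jw_{k-j}}\quad(k\ne0\text{ even}).$$

Suppose that $Ee^{ikU}=c_k$ for every integer $k\ne0$. Both $E\,m(x-U)^2$ and $\{E\,m(x-U)\}^2$ contain only even frequencies. At each nonzero even $k$, both have Fourier coefficient $\delta^2\sum_{j\text{ odd}}(w_jw_{k-j})^{1+\lambda}$. Hence $\mathrm{Var}\,m(x-U)$ is constant.

Let $\mu=\min(1,2^{1-\beta})$. We have $|j|^\beta+|k-j|^\beta\ge\mu|k|^\beta$. Equality holds asymptotically at $j=1$ if $\beta\le1$, and at an odd $j$ nearest to $k/2$ if $\beta>1$. Since $\sum_jw_j^\varepsilon<\infty$ for every $\varepsilon>0$, it follows that

$$\log\sum_{j\text{ odd}}(w_jw_{k-j})^\gamma\sim-\gamma\mu|k|^\beta$$

for each $\gamma>0$. Therefore

$$\log c_k\sim-\lambda|k|^\beta\quad(k\text{ odd}),\qquad \log c_k\sim-\lambda\mu|k|^\beta\quad(k\text{ even}). \tag{6.9}$$

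For odd $k$, the ratio $c_{2k}/c_k^2$ is an average of the numbers $(w_jw_{2k-j}/w_k^2)^\lambda$, with weights free of $\lambda$ and $\delta$. It is strictly convex in $\lambda$ and equals one at $\lambda=0$, so it equals one for at most one $\lambda>0$. Fix $\lambda$ outside this countable set of values. For even $k\ne0$, the ratio is a constant multiple of $\delta^{-2}$. Thus, for all but countably many $\delta$,

$$c_{2k}\ne c_k^2,\qquad k=1,2,\ldots. \tag{6.10}$$

*Step 2: extension to a characteristic function.* Put $H_\delta=\exp(\sum_k\chi_k\log c_k)$. This function is positive and even, $H_\delta(k)=c_k$, and every derivative of $\log H_\delta$ is $O(1+|\xi|^\beta)$. Let $h(\xi)=\exp(-1/\sin^2\pi\xi)$, with value zero at the integers. For complex $z$ with $|z|\le\frac12$, define

$$H_{\delta,z}(\xi)=H_\delta(\xi)\{1+zh(\xi)\},\qquad H_{\delta,z}(-\xi)=\overline{H_{\delta,z}(\xi)},\qquad \xi\ge0.$$

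Then $\check H_{\delta,z}$ is a real Schwartz function with integral $\delta$.

We have $H_\delta=\delta^{1+\nu}H_1$, where $\nu=\sum_{k\ne0\text{ even}}\chi_k$ is nonnegative and has bounded derivatives. Differentiating $\delta^\nu$ introduces only powers of $\log\delta$. Hence the family $\delta^{-1/2}H_{\delta,z}$ is bounded in the Schwartz space, and the numbers

$$\gamma_l=\sup_{\delta,z}\ \sup_{|t-l|\le1}\delta^{-1/2}|\check H_{\delta,z}(t)|,\qquad l\in\mathbb Z,$$

decrease faster than any power of $|l|$.

Choose a nonnegative Schwartz function $F$ that is at least one on $[-1,1]$ and has spectrum inside $(-1,1)$. Put $F_0(t)=\sum_l\gamma_lF(t-l)$ and $I=\int F_0$, so that $|\check H_{\delta,z}|\le\delta^{1/2}F_0$. Fix $\delta$ satisfying (6.10) and $\delta^{1/2}\le(1-\delta)/I$. Then

$$(1-\delta)F_0/I+\check H_{\delta,z}$$

is a probability density with all moments finite. Its characteristic function $\phi_z$ equals $H_{\delta,z}$ for $|\xi|\ge1$. In particular, $\phi_z(k)=c_k$ at the nonzero integers. By (6.9) and the bounds on the derivatives of $\log H_\delta$, it satisfies $S(\beta,a,b)$ for all $a<\lambda\mu$ and $b>\lambda$.

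*Step 3: removal of roots.* By (6.10), no positive integer solves $\phi_z(2\xi)=\phi_z(\xi)^2$. For noninteger $\xi>0$, this is a quadratic equation in $z$. Its coefficients are smooth in $\xi$, and its leading coefficient has modulus $\{H_\delta(\xi)h(\xi)\}^2>0$.

Simple roots $z$ are locally smooth functions of $\xi$. Double roots lie on the smooth curves traced by the average of the two roots. As $\xi$ varies, all roots therefore lie on countably many smooth curves, which have planar measure zero. Choose $z$ outside them.

Finally, standardize the distribution, and translate and rescale the argument of $m$ accordingly. This preserves (ii) and (iii), and multiplies the two thresholds $\lambda\mu$ and $\lambda$ by a common factor. That gives (i). ∎

### 6.3 Proof of Theorem 3

Suppose that $m$ is nonlinear and that a different triple, with error scale $\tilde\sigma_v$, gives the same $g$ and $V$ on $[0,1]$. We claim that $\tilde\sigma_v\ne\sigma_v$, and that $m$ is band-limited with a highest frequency $\omega>0$ satisfying

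$$\rho(\sigma_v\omega)=\rho(\tilde\sigma_v\omega).$$

The claim implies (a) and the sufficiency in (b).

If $\tilde\sigma_v=0$, then $V$ is constant on $[0,1]$. The claim follows from Theorem 1(a), (6.8) and $\rho(0)=1$.

Otherwise, label the two triples so that their scales satisfy $\sigma_1\ge\sigma_2>0$, and put $q_j(\xi)=\phi(-\sigma_j\xi)$. With $c$ the difference between the response error variances,

$$q_1(D)m_1=q_2(D)m_2,\qquad q_1(D)(m_1^2)=q_2(D)(m_2^2+c).$$

These identities hold on $[0,1]$, and hence everywhere by analyticity. The operator $q_2(D)$ is one-to-one because $q_2$ has no zeros. If $\sigma_1=\sigma_2$, the triples would therefore coincide. So $\sigma_1>\sigma_2$.

By Leibniz's rule, $q=q_1/q_2$ satisfies $S(\beta,a,b)$ whenever $a<\kappa(\sigma_1^\beta-\sigma_2^\beta)<b$. It is thus admissible. Cancelling $q_2(D)$ gives

$$m_2=q(D)m_1,\qquad q(D)(m_1^2)-\{q(D)m_1\}^2=c.$$

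Here $q(0)=1$, $q'(0)=0$ and $q''(0)=\sigma_2^2-\sigma_1^2\ne0$. If $m_1$ were a polynomial, (6.8) would make it linear, and then $m_2$ would be linear too. So by the Lemma, $m_1$ has a highest frequency $\omega>0$ with $q(2\omega)=q(\omega)^2$. This is equivalent to $\rho(\sigma_1\omega)=\rho(\sigma_2\omega)$. Since $q$ has no zeros, $m_2$ has the same spectrum as $m_1$, and the claim follows.

For necessity, suppose that $\rho(\sigma_1)=\rho(\sigma_2)$ with $\sigma_1>\sigma_2\ge0$. Use the scale $\sigma_j$ with the curve $m_j(t)=\mathrm{Re}\{e^{-it}/\phi(\sigma_j)\}$. Both models have mean $\cos x$, and

$$E\,m_j(x-\sigma_jv)^2=\tfrac12|\phi(\sigma_j)|^{-2}+\tfrac12\mathrm{Re}\{\rho(\sigma_j)e^{-2ix}\}.$$

These second moments differ by a constant, which the response error variances can absorb. ∎

### 6.4 Proof of Theorem 4(a)

Write $P_\tau f(x)=Ef(x+\sqrt\tau Z)$, with $Z$ standard normal. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(N(0,\tau))$, and let $h_j$ be its orthonormal Hermite polynomials. Their generating function gives

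$$P_\tau f(x)=\sum_{j\ge0}\langle f,h_j\rangle\frac{x^j}{\sqrt{\tau^jj!}}. \tag{6.11}$$

The relation $h_j'=\sqrt{j/\tau}\,h_{j-1}$ gives, for large $n$,

$$\sum_{j>N/4}\langle f,h_j\rangle^2\le CN^{-s}\|f^{(s)}\|^2. \tag{6.12}$$

We also use the fact that $K\sim\gamma N$ implies $K!=n^{\gamma+o(1)}$ and $C^K=n^{o(1)}$. All bounds below are uniform over $\Theta$.

The variances of $Y_i$ and $Y_i^2$ are bounded, and $g$ and $g^2+V$ are bounded and Lipschitz. By Kolmogorov's inequality, the true triple has $\Delta(\theta)\le n^{-1/4}/3$ outside an event of probability $O(n^{-1/2})$. The losses are bounded, so that event is negligible. It remains to prove that any two triples with

$$\max_{k=1,2}\ \sup_{[0,1]}|M_k(\cdot\,;\theta_1)-M_k(\cdot\,;\theta_2)|\le n^{-1/4} \tag{6.13}$$

have error variances within $CN^{-s}$ of each other, and curves within $CN^{-s/2}$ in $L^2[0,1]$.

Label them so that $\theta_1$ has measurement error variance $\tau+\eta$ and $\theta_2$ has $\tau$, with $\eta\ge0$. Put $c=\sigma_{\epsilon,1}^2-\sigma_{\epsilon,2}^2$ and

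$$u=P_\eta m_1-m_2,\qquad w=P_\eta(m_1^2)-m_2^2+c.$$

Let $f$ be either of these bounded functions. By (6.13), $|\int_0^xP_\tau f|\le n^{-1/4}$ on $[0,1]$. Integrate (6.11) and keep the terms with $j<K=\lfloor N\rfloor$. The remainder is at most $C^K/\sqrt{K!}=n^{-1/2+o(1)}$. The resulting polynomial has degree at most $K$ and is bounded by $2n^{-1/4}$ on $[0,1]$.

By Bernstein's growth inequality, a polynomial of degree at most $K$ that is bounded by one on $[0,1]$ is bounded by $7^K$ on the unit circle. Its coefficients are then at most $7^K$. Since $\sqrt{j!}\le n^{1/8+o(1)}$ for $j\le N/4$, we obtain

$$|\langle u,h_j\rangle|+|\langle w,h_j\rangle|\le n^{-1/8+o(1)},\qquad j\le N/4. \tag{6.14}$$

Together with (6.12), this gives $\|u\|\le CN^{-s/2}$.

Now put $W=P_\eta(m_1^2)-(P_\eta m_1)^2$. Then $W+c=w-u(P_\eta m_1+m_2)$. For fixed $j\ge1$,

$$\langle W,h_j\rangle=\langle w,h_j\rangle-\langle u,\ h_j(P_\eta m_1+m_2)\rangle.$$

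Expand the last inner product in the Hermite basis. The indices up to $N/4$ contribute at most $n^{-1/8+o(1)}$, by (6.14). For the other indices, apply the Cauchy–Schwarz inequality and then (6.12) to both factors. This yields

$$|\langle W,h_j\rangle|\le C_jN^{-s},\qquad j\ge1. \tag{6.15}$$

Suppose that $\eta N^s\to\infty$ along some sequence of pairs satisfying (6.13). By the Arzelà–Ascoli theorem, we may assume that $\tau\to\tau_*$, $\eta\to\eta_*$, and that $m_1\to m_*$ locally uniformly together with its first derivative. The functions $W/\eta$ are bounded by $L^2$ and converge pointwise to the continuous function

$$W_*(x)=\begin{cases}\eta_*^{-1}\,\mathrm{Var}\,m_*(x+\sqrt{\eta_*}Z),&\eta_*>0,\\ m_*'(x)^2,&\eta_*=0.\end{cases}$$

By (6.15) and dominated convergence, $W_*$ is orthogonal to every nonconstant Hermite polynomial for $N(0,\tau_*)$. It is therefore constant.

It follows that $m_*$ is linear, by Theorem 1 if $\eta_*>0$ and by continuity of $m_*'$ if $\eta_*=0$. Being bounded, $m_*$ is constant. This contradicts the lower bound $L_0$ in (4.1).

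Hence $\eta\le CN^{-s}$, and $\|m_1-m_2\|\le\|u\|+L\eta/2\le CN^{-s/2}$. The $N(0,\tau)$ density is bounded below on $[0,1]$, which completes the proof. ∎

### 6.5 Proof of Theorem 4(b)

We combine moment matching with Le Cam's two-point method. Rescale the response so that $L=2$, $L_0\le0.4$ and $B\ge144$. Put $\tau=\tau_-$ and $K=\lceil N\rceil$.

*Step 1: a projection.* For a finite sum $f=\sum a_\xi e^{i\xi t}$ with real frequencies, put $|f|_1=\sum|a_\xi|$. This norm is submultiplicative. Let $\ell_l$ be the Lagrange polynomials for the nodes $\xi_l=l/\sqrt K$, $|l|\le K$. Define a linear map by

$$\Pi e^{i\xi t}=\sum_{|l|\le K}\ell_l(\xi)\,e^{\tau(\xi_l^2-\xi^2)/2}e^{i\xi_lt}.$$

It projects real sums onto the space $\mathcal E$ of real sums with frequencies among the $\xi_l$. Lagrange interpolation reproduces polynomials of degree at most $2K$, so the derivatives of $P_\tau(f-\Pi f)$ at zero vanish through order $2K$. By (6.11),

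$$\Pi f=0\ \text{ and }\ |f|_1\le C\quad\Longrightarrow\quad\sup_{[0,1]}|P_\tau f|\le n^{-1+o(1)}. \tag{6.16}$$

Also,

$$\sum_l|\ell_l(\xi)|\le(K+\sqrt K|\xi|)^{2K}\frac{2^{2K}}{(2K)!}\le\{e(1+|\xi|/\sqrt K)\}^{2K}.$$

Hence $|\Pi e^{i\xi t}|_1\le\Gamma(|\xi|/\sqrt K)^K$, where $\Gamma(x)=e^{2+\tau/2}(1+x)^2e^{-\tau x^2/2}$. Put $R=\max_{x\ge0}\Gamma(x)>1$, and choose $M>0$ so that $\Gamma(x)\le R^{-4}$ for $x\ge M$. Call a sum *high* if all its frequencies satisfy $|\xi|\ge M\sqrt K$. Then

$$|\Pi f|_1\le R^K|f|_1\ \text{ for all }f,\qquad |\Pi f|_1\le R^{-4K}|f|_1\ \text{ for high }f. \tag{6.17}$$

*Step 2: two curves.* For a small constant $\eta_0>0$, put

$$\omega=(M+2)\sqrt K,\qquad \eta=\eta_0\omega^{-2s},\qquad \alpha=\{2e^{-\eta}(1-e^{-\eta})\}^{1/2}.$$

The first model has $m_1(t)=\cos t$ and error variance $\sigma_1^2=\tau+\eta$. The second has $\sigma_2^2=\tau$. To define its curve, take $\psi\in\mathcal E$ with $|\psi|_1\le R^{-2K}$ and set

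$$T=\alpha\sin t\cos\omega t+(\alpha+\psi)\cos3\omega t,\qquad F=e^{-\eta/2}\cos t+T,$$

$$p=-\Pi T,\qquad m_2=F+p.$$

The sum $T$ is high, so $|p|_1\le CR^{-4K}$. By construction, $\Pi(m_2-P_\eta m_1)=0$.

Expanding the square gives

$$F^2=e^{-\eta}\cos^2t+\tfrac12\alpha^2\sin^2t+\tfrac12(\alpha+\psi)^2+\tilde T,$$

where $\tilde T$ is high and $|\tilde T|_1\le C$. We have $P_\eta(m_1^2)=\frac12+\frac12e^{-2\eta}\cos2t$, and the choice of $\alpha$ matches the terms in $\cos2t$. Thus

$$m_2^2-P_\eta(m_1^2)-c=\alpha\psi+\tfrac12\psi^2+2pF+p^2+\tilde T,$$

where $c=\frac12(e^{-\eta}-1)+\frac34\alpha^2\to0$.

By (6.17), the continuous map

$$\psi\mapsto-\alpha^{-1}\Pi\big(\tfrac12\psi^2+2pF+p^2+\tilde T\big)$$

takes values of norm at most $C\alpha^{-1}R^{-3K}$. Since $\alpha$ is of order $K^{-s/2}$, it maps the ball $|\psi|_1\le R^{-2K}$ of $\mathcal E$ into itself for large $n$. Brouwer's theorem gives a fixed point. For this $\psi$ we also have $\Pi\{m_2^2-P_\eta(m_1^2)-c\}=0$.

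Let $g_j(x)$ and $W_j(x)$ be the mean and variance of $m_j(x-\sigma_jv)$. Two applications of (6.16) give

$$\sup_{[0,1]}\big(|g_2-g_1|+|W_2-W_1-c|\big)\le n^{-1+o(1)}. \tag{6.18}$$

For large $n$, $|m_2-m_1|_1\le3\alpha$ and all frequencies of $m_2-m_1$ have modulus at most $4\omega$. Choose $\eta_0$ so that $3\alpha(4\omega)^s\le1$. Since $1-\cos1>0.45$, both curves and both error variances then satisfy (4.1) for large $n$. By the Riemann–Lebesgue lemma,

$$\sigma_1^2-\sigma_2^2=\eta\asymp N^{-s},\qquad \int_0^1(m_2-m_1)^2\sim\frac{\alpha^2}{2}\int_0^1(1+\sin^2t)\,dt\asymp N^{-s}. \tag{6.19}$$

*Step 3: the response errors.* Let $A_{ji}$ be the distribution of $m_j(X_i-\sigma_jv)-g_j(X_i)$. In the first and second models, respectively, give $\epsilon_i$ the distribution

$$A_{2i}*N\big(0,\,5-W_2(X_i)\big),\qquad A_{1i}*N\big(0,\,5-c-W_1(X_i)\big).$$

These have mean zero and variances $5$ and $5-c$, free of $i$. Since $|m_j|\le2$, their fourth moments are at most $64+3(5+|c|)^2\le144$ for large $n$. Both models therefore belong to $\Theta$.

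The two distributions of $Y_i$ are obtained by convolving the same distribution $A_{1i}*A_{2i}$ with

$$N\big(g_1(X_i),\,5-W_2(X_i)\big)\qquad\text{and}\qquad N\big(g_2(X_i),\,5-c-W_1(X_i)\big).$$

These normal variances are at least $\frac12$, and convolution cannot increase Kullback–Leibler divergence. By (6.18), the divergence between the two samples is at most $n\cdot n^{-2+o(1)}\to0$, uniformly over designs. Their total variation distance thus tends to zero, and the two-point bound together with (6.19) gives both lower bounds.

If $\sigma_v$ is known, take $\tau=\sigma_v^2$ and define $\alpha$ as above. In the rest of the construction, replace $\eta$ by zero and omit the term $\alpha\sin t\cos\omega t$. The same steps apply with $c=\alpha^2/2$ and $\int_0^1(m_2-m_1)^2\sim\alpha^2/2$, which gives the bound for $m$. ∎

## References

Berkson, J. (1950), Are there Two Regressions?, *Journal of the American Statistical Association*, 45, 164-180.

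Bondesson, L. (1975), Uniformly Minimum Variance Estimation in Location Parameter Families, *Annals of Statistics*, 3, 637-660.

Box, G.E.P. (1961), The Effects of Errors in Factor Levels and Experimental Design, *Bulletin of the International Statistical Institute*, 38, 339-355.

Delaigle, A., Hall, P. and Qiu, P. (2006), Nonparametric Methods for Solving the Berkson Errors-in-Variables Problem, *Journal of the Royal Statistical Society*, B68, 201-220.

Fan, J. and Truong, Y.K. (1993), Nonparametric Regression with Errors in Variables, *Annals of Statistics*, 21, 1900-1925.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022), Deconvolution with Unknown Noise Distribution is Possible for Multivariate Signals, *Annals of Statistics*, 50, 303-323.

Huwang, L. and Huang, Y.H.S. (2000), On Errors-in-Variables in Polynomial Regression: Berkson Case, *Statistica Sinica*, 10, 923-936.

Meister, A. (2010), Nonparametric Berkson Regression under Normal Measurement Error and Bounded Design, *Journal of Multivariate Analysis*, 101, 1179-1189.

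Perera, N.D. and Schucany, W.R. (n.d.), Nonparametric Regression with Measurement Error, Technical Report SMU/DS/TR-278, Southern Methodist University.

Proksch, K., Bissantz, N. and Holzmann, H. (2020), Simultaneous Inference for Berkson Errors-in-Variables Regression under Fixed Design, arXiv:2009.00936.

Rudemo, M., Ruppert, D. and Streibig, J.C. (1989), Random-Effect Models in Nonlinear Regression with Applications to Bioassay, *Biometrics*, 45, 349-362.

Schennach, S.M. (2013), Regressions with Berkson Errors in Covariates: A Nonparametric Approach, *Annals of Statistics*, 41, 1642-1668.

Schennach, S.M. and Hu, Y. (2013), Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models Without Side Information, *Journal of the American Statistical Association*, 108, 177-186.

Wang, L. (2004), Estimation of Nonlinear Models with Berkson Measurement Errors, *Annals of Statistics*, 32, 2559-2579.

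Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008), Effect of Mean on Variance Function Estimation in Nonparametric Regression, *Annals of Statistics*, 36, 646-664.
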